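\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mn}{{\rm M}^{\natural}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cZ}{{\cal Z}}

\title{Counting in Any Finite Distributive Lattice Obeys Exactly\\
the Inequalities of $\Mn$-Concave Matching Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k$ elements of a finite poset, and count the ideals according to which of these elements they contain.
By the four functions theorem, minus the logarithm of this count is submodular.
This paper determines which submodular functions arise.
Every such function is a restriction of an $\Mn$-concave function defined by maximum weight bipartite matching.
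Conversely, every such restriction comes from a poset, up to a normalization and an error depending only on $k$.
As a consequence, we determine all homogeneous multiplicative inequalities between these counts, and likewise between the marginal probabilities of ferromagnetic Ising models with arbitrary fields.
They are recognized by a linear program, and the best constant in each of them is $1$.
They include Ingleton's inequality, which does not follow from submodularity.
The same cone of functions governs which log-$\Mn$-convex distributions can be simulated by {\#}BIS gadgets at low temperature.
In particular, the ferromagnetic random-cluster model on a graph with a $K_4$ minor cannot be simulated at any temperature.

\bigskip
\noindent
{\bf Keywords: }
$\Mn$-concave, distributive lattice, correlation inequality, bipartite matching, {\#}BIS
\end{abstract}

\section{Introduction}
\subsection{Counting ideals gives a submodular function}
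Let ${\cal P}=(N,\preccurlyeq)$ be a finite poset, and let ${\cal I}({\cal P})$ be the set of its ideals (downward closed subsets).
By Birkhoff's theorem, every finite distributive lattice has the form ${\cal I}({\cal P})$.
Choose distinct elements $t_1,\dots,t_k\in N$, called {\em terminals}, and weights $\lambda\colon N\to\R_{>0}$.
For $X\subseteq[k]=\{1,\dots,k\}$, let
\begin{equation}\label{def:Z}
 Z(X)=\sum\Bigl\{\prod_{v\in I}\lambda(v) : I\in{\cal I}({\cal P}),\ \{i: t_i\in I\}=X\Bigr\}.
\end{equation}
The poset is {\em unweighted} if $\lambda\equiv1$.
If the terminals form an antichain, then $Z(X)>0$ for every $X$.
We write $\cZ_k$ for the set of all functions $c-\log Z$, where $c\in\R$ and $Z$ comes from a weighted poset whose $k$ terminals form an antichain.

These functions are basic in approximate counting.
Counting ideals is equivalent, under approximation-preserving reductions, to counting independent sets in bipartite graphs ({\#}BIS)~\cite{DGGJ04}.
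The functions $Z$ are the gadgets by which other counting problems are reduced to {\#}BIS~\cite{BDGJM13}.
They include all marginals of ferromagnetic Ising models with arbitrary external fields, up to normalization (see Section~\ref{sec:fill}).
The main general tool for comparing their values is the following theorem.

\begin{theorem}[Four functions theorem \cite{AD78}]\label{thm:AD}
Let $F_1,F_2,G_1,G_2$ be nonnegative functions on a finite distributive lattice ${\cal D}$.
If $F_1(I)F_2(J)\le G_1(I\vee J)G_2(I\wedge J)$ for all $I,J\in{\cal D}$, then
$(\sum F_1)(\sum F_2)\le(\sum G_1)(\sum G_2)$.
\end{theorem}

It gives $Z(X)Z(Y)\le Z(X\cup Y)Z(X\cap Y)$.
Hence every $g\in\cZ_k$ is {\em submodular}, that is, $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$.
Theorem~\ref{thm:AD} underlies many inequalities for posets (see e.g., \cite{CP23}).
Rinott and Saks~\cite{RS93} and Aharoni and Keich~\cite{AK96} extended it to more factors, with order statistics in place of $\vee$ and $\wedge$.
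For the values of $Z$, that extension yields nothing beyond submodularity, since sorting is a composition of steps $(X,Y)\mapsto(X\cup Y,X\cap Y)$.

\subsection{Bipartite matchings give $\Mn$-concave functions}
A function $f\colon2^U\to\R$ is {\em $\Mn$-concave} if, whenever $X,Y\subseteq U$ and $i\in X\setminus Y$, the sum $f(X)+f(Y)$ is at most $f(X-i)+f(Y+i)$, or at most $f(X-i+j)+f(Y+i-j)$ for some $j\in Y\setminus X$.
Such functions are submodular, and matroid rank functions are examples~\cite{Murota03}.
Matchings give further examples.

\begin{proposition}[see \cite{Murota16,FK19}]\label{prop:Murota}
Let $(U,V;E)$ be a bipartite graph with real edge weights, in which some matching covers $U$.
For $U'\subseteq U$, let $f(U')$ be the maximum weight of a matching whose set of endpoints in $U$ is exactly $U'$.
Then $f$ is $\Mn$-concave.
\end{proposition}

Fujii and Kijima~\cite{FK19} proved that ${\cal I}({\cal P})$ is the minimizer set of a function of this kind, for every ${\cal P}$.
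They deduced that sampling from {\em log-$\Mn$-convex} distributions, those proportional to $\exp(-f)$ with $f$ $\Mn$-concave, is {\#}BIS-hard.
Their theorem describes which sets are ideals.
One may ask whether matchings also describe how many ideals there are.
The most direct statement of this kind fails.

\begin{proposition}
A function in $\cZ_k$ need not be $\Mn$-concave.
\end{proposition}
\begin{proof}
Take an antichain $t_1,t_2,t_3$, one element above $t_1$ and $t_2$, and one element above $t_2$ and $t_3$, all of weight $1$.
Let $g=-\log Z$, $X=\{1,3\}$, $Y=\{2\}$ and $i=1$.
Then $g(X)+g(Y)=0$, while $g(\{3\})+g(\{1,2\})=g(\{2,3\})+g(\{1\})=-\log2$.
\end{proof}

The remedy is to let each terminal stand for a block of vertices.
Given $f$ as in Proposition~\ref{prop:Murota} and a partition of $U$ into possibly empty blocks $B_0,B_1,\dots,B_k$, we call
\begin{equation}\label{def:M}
 g(X)=f\Bigl(B_0\cup\bigcup_{i\in X}B_i\Bigr)\qquad(X\subseteq[k])
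\end{equation}
a {\em matching function}.
Thus $g$ is the restriction of $f$ to a Boolean sublattice of $2^U$.
Let $\cM_k$ be the set of matching functions on $2^{[k]}$.

\subsection{The two constructions give the same cone}
We prove that $\cM_k$ is a polyhedral cone which contains $\cZ_k$, and that $\cZ_k$ contains a translate of it (Theorem~\ref{thm:main}).
The inclusion $\cZ_k\subseteq\cM_k$ is exact, although $Z$ is a sum over all ideals and a matching function is an optimum.

It follows that an inequality $\prod_{i=1}^a Z(X_i)\le\prod_{j=1}^a Z(Y_j)$ holds for all posets if and only if the corresponding linear inequality holds for matchings.
Theorem~\ref{thm:ineq} turns this into an explicit criterion.
It also shows that every valid inequality is an instance of a single extension of the four functions theorem.
For example, let $G$ be a bipartite graph, let $A,B,C,D$ be sets of vertices on one side, and let $i_{AB}$ denote the number of independent sets of $G-(A\cup B)$, and so on.
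Then
\begin{equation}\label{eq:bis}
 i_{AB}\,i_{AC}\,i_{AD}\,i_{BC}\,i_{BD}\ \le\ i_A\,i_B\,i_{CD}\,i_{ABC}\,i_{ABD}.
\end{equation}
Section~\ref{sec:bis} applies the cone to the converse of Fujii and Kijima's hardness result.

The closest earlier work is as follows.
Bulatov et al.~\cite{BDGJM13} asked whether every log-supermodular function is a limit of {\#}BIS gadgets.
McQuillan~\cite{McQ11} answered no, using polynomial inequalities for Fourier coefficients; these are necessary conditions and do not identify the cone.
\v{Z}ivn\'y, Cohen and Jeavons~\cite{ZCJ09} studied the analogous question for minimization.
They determined the functions of four variables that are expressible by cuts, using Hamming non-expansive rearrangements.
Similar maps prove inequalities for undirected cuts in~\cite{BNOSSW15}.
Our link between summation and minimization is the two-valued case of the Gumbel identity.
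Hazan and Jaakkola~\cite{HJ12} used that identity to write a log-partition function as alternating expectations and maxima.
To our knowledge, the resulting characterization, and inequalities such as \eqref{eq:bis}, are new.

\section{$\Mn$-concave functions with the values $-\log Z$}
Our main result is the following representation theorem.

\begin{theorem}\label{thm:main}
For every $k\ge1$, the set $\cM_k$ is a rational polyhedral cone.
There are a function $b\colon2^{[k]}\to\R$ and a constant $\gamma$, depending only on $k$, with the following properties.
\begin{enumerate}
\item[(i)] $\cZ_k\subseteq\cM_k$.
\item[(ii)] $b+\cM_k\subseteq\cZ_k$.
\item[(iii)] For every $g\in\cM_k$, there are $c\in\R$ and an unweighted poset, whose terminals form an antichain, such that $|g(X)-(c-\log Z(X))|\le\gamma$ for all $X$.
\end{enumerate}
\end{theorem}

The proof passes through a third description of the cone.
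We identify $X\subseteq[k]$ with its indicator vector $x$, and write $x^A=\prod_{i\in A}x_i$.
A polynomial in $0/1$ variables is {\em ferromagnetic} if it has the form
\[
 Q(z)=\theta_0+\sum_u\theta_uz_u-\sum_{u<v}J_{uv}z_uz_v,\qquad J_{uv}\ge0 .
\]
Split the variables as $z=(x,y)$, with $x\in\{0,1\}^k$ and any finite number of {\em hidden} variables $y$.
We call $g(X)=\min_yQ(x,y)$ a {\em cut function}, and write $\cC_k$ for the set of these.
Cut functions remain cut functions when variables are fixed or identified, when an affine function is added, and when a variable is minimized out.
We need one known fact, which is proved in the Appendix.

\begin{proposition}[cf.\ \cite{HKNR98,CCJ06}]\label{prop:poly}
There are ferromagnetic polynomials $Q_1,\dots,Q_m$ with integer coefficients such that $\cC_k$ is the set of nonnegative combinations of the functions $g_l=\min_yQ_l$.
In particular, $\cC_k$ is a closed convex cone.
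\end{proposition}

\subsection{Summation does not leave the cone}
Let $\omega(s)=e^{-s}/(1+e^{-s})^2$ be the logistic density.
It is even, and its distribution function is $1/(1+e^{-s})$.
For $d\in\R$, integration by parts gives
\[
 \int\max(0,d+s)\,\omega(s)\,ds=\int_{-\infty}^{d}\frac{ds}{1+e^{-s}}=\log(1+e^d).
\]
Therefore
\begin{equation}\label{eq:logistic}
 \int\max(\alpha,\beta+s)\,\omega(s)\,ds=\log(e^\alpha+e^\beta).
\end{equation}
Since $\omega$ has mean zero, \eqref{eq:logistic} remains true when $\alpha$ or $\beta$ is $-\infty$.

\begin{lemma}\label{lem:sum}
For every ferromagnetic $Q$, the function $X\mapsto-\log\sum_ye^{-Q(x,y)}$ belongs to $\cC_k$.
\end{lemma}
\begin{proof}
If $Q$ has $n$ hidden variables, then $Q$ itself lies in $\cC_{k+n}$.
So it suffices to show that summing out one variable maps $\cC_{j+1}$ into $\cC_j$.
Let $g\in\cC_{j+1}$.
For each $s\in\R$, the function
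\[
 h_s(x)=\min\{g(x,0),\,g(x,1)+s\}
\]
belongs to $\cC_j$: we have added a linear term and minimized out a variable.
By \eqref{eq:logistic} and the evenness of $\omega$,
\[
 -\log\bigl(e^{-g(x,0)}+e^{-g(x,1)}\bigr)=\int h_s(x)\,\omega(s)\,ds .
\]
Every linear inequality valid on $\cC_j$ holds for each $h_s$, and hence for the integral.
As $\cC_j$ is closed and convex, the integral belongs to $\cC_j$.
\end{proof}

\begin{lemma}\label{lem:ZinC}
$\cZ_k\subseteq\cC_k$.
\end{lemma}
\begin{proof}
Given a weighted poset, take a variable $z_v$ for each $v\in N$, with $x_i=z_{t_i}$.
For $M>0$, the polynomial
\[
 Q_M(z)=-\sum_{v}z_v\log\lambda(v)+M\sum_{u\prec v}z_v(1-z_u)
\]
is ferromagnetic.
Its second sum vanishes exactly on the ideals.
Thus $\sum_ye^{-Q_M(x,y)}\to Z(X)>0$ as $M\to\infty$.
The claim follows from Lemma~\ref{lem:sum}, because $\cC_k$ is closed.
\end{proof}

\subsection{Cut functions are matching functions}
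\begin{lemma}\label{lem:CM}
$\cC_k=\cM_k$.
Moreover, each generator $g_l$ in Proposition~\ref{prop:poly} is the sum of an affine function of $x$ and a function $X\mapsto\rho(B_0\cup\bigcup_{i\in X}B_i)$, where $\rho$ is the rank function of a transversal matroid.
\end{lemma}
\begin{proof}
First, we show $\cC_k\subseteq\cM_k$.
The set $\cM_k$ is closed under sums, by disjoint union, and under nonnegative scaling.
It contains the affine functions, which are given by isolated edges.
So it suffices to treat $\min_yQ$ for $Q$ with integer coefficients.
Using $-x_ix_j=\min_{y\in\{0,1\}}(y-x_iy-x_jy)$, we may assume that $Q$ has no term $x_ix_j$.
Repeating monomials according to their coefficients, we write
\[
 Q(x,y)=\ell(x)+\sum_vc_vy_v-\sum_{u\in U}\xi_u\prod_{v\in\Gamma(u)}y_v .
\]
Here $\ell$ is affine, the $c_v$ are nonnegative integers, $\xi_u\in\{1,x_1,\dots,x_k\}$, and $\Gamma(u)$ consists of one or two hidden variables.
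Put $u$ in $B_0$ if $\xi_u=1$, and in $B_i$ if $\xi_u=x_i$.

Create $c_v$ copies of each hidden variable $v$.
Join $u$ by edges of weight $0$ to all copies of the members of $\Gamma(u)$, and by an edge of weight $-1$ to a private vertex.
Let $\rho$ be the rank function of the transversal matroid on $U$ defined by the edges of weight $0$.
Then $f(U')=\rho(U')-|U'|$, and the deficiency form of Hall's theorem gives
\[
 f(U')=\min_{W\subseteq U'}\Bigl(\sum_{v\in\Gamma(W)}c_v-|W|\Bigr)
 =\min_y\Bigl(\sum_vc_vy_v-\sum_{u\in U'}\prod_{v\in\Gamma(u)}y_v\Bigr),
\]
where $\Gamma(W)=\bigcup_{u\in W}\Gamma(u)$.
For the second equality, pass from $W$ to the indicator vector of $\Gamma(W)$, and from $y$ to the set of $u\in U'$ whose product is $1$; neither step increases the value.
Taking $U'=B_0\cup\bigcup_{i\in X}B_i$ gives $\min_yQ=\ell+f(U')$, as required.

Next, we show $\cM_k\subseteq\cC_k$.
The function \eqref{def:M} is continuous in the edge weights $w$, and $\cC_k$ is a closed cone.
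So we may assume that $w$ is integral.
Let $\xi_u=1$ on $B_0$ and $\xi_u=x_i$ on $B_i$.
By duality for the bipartite matching linear program, which is totally unimodular,
\[
 g(X)=\min\Bigl\{\sum_{v\in V}p_v-\sum_{u\in U}\xi_us_u :
 \ p\ge0,\ \ s_u\le p_v-w(uv)\ \text{ for all }uv\in E\Bigr\},
\]
where $p$ and $s$ are integral.
The constraints at vertices $u$ with $\xi_u=0$ are harmless, since those $s_u$ can be decreased at no cost.
There are finitely many $X$, so we may confine $p$ and $s$ to a fixed bounded box.

Encode each integer variable by its threshold indicators $[p_v\ge j]$ and $[s_u\ge j]$.
The objective becomes a ferromagnetic polynomial.
Each constraint, including the consistency of the encoding, fixes a variable or has the form $y\le y'$.
Replacing the latter by a term $My(1-y')$, with $M$ large, exhibits $g$ as a cut function.
\end{proof}

The proof shows that, for each $k$, one bipartite graph with one partition into blocks represents all of $\cM_k$.
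Only the edge weights vary.

\subsection{Posets fill the cone}\label{sec:fill}
We use the following operation.
Adding to a poset a new maximal element of weight $e^J-1$, placed above the elements of a set $A$, multiplies the total weight of the extensions of an old ideal $I$ by $e^J$ if $A\subseteq I$, and by $1$ otherwise.
Starting from an antichain with weights $e^{-\theta_u}$ and applying this to pairs, we obtain the Ising marginal $\sum_ye^{-Q(x,y)}$ of any ferromagnetic $Q$, up to a constant factor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Polyhedrality and (i) follow from Proposition~\ref{prop:poly} and Lemmas~\ref{lem:ZinC} and~\ref{lem:CM}.

For (iii), write $g=\sum_l\beta_lg_l$ with $\beta_l\ge0$.
Give the $Q_l$ disjoint sets of hidden variables, $n_0$ in total, so that $g=\min_y\sum_l\beta_lQ_l$.
Round each coefficient of $\sum_l\beta_lQ_l$ toward zero to an integer multiple of $\log2$, and call the result $Q$.
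The rounding error is bounded in terms of $k$, and
\[
 \min_yQ-n_0\log2\ \le\ -\log\sum_ye^{-Q(x,y)}\ \le\ \min_yQ .
\]
It remains to realize $\sum_ye^{-Q}$ by an unweighted poset.
Start with the variables of $Q$ as an antichain.
If $J_{uv}=j\log2$, add $j$ elements above both $u$ and $v$.
If $\theta_u=-j\log2<0$, add $j$ elements above $u$.
If $\theta_u=j\log2>0$, add $j$ elements below $u$.
These contribute the factors $2^{jz_uz_v}$, $2^{jz_u}$ and $2^{j(1-z_u)}$, respectively.
So the number of ideals with a given trace $z$ on the antichain is proportional to $e^{-Q(z)}$.
This proves (iii).

For (ii), put $b=-2^k\gamma\sum_{|A|\ge2}x^A$.
Given $g\in\cM_k$, let $h=c-\log Z$ be as in (iii).
By M\"obius inversion, every coefficient of the multilinear polynomial $g-h$ has absolute value at most $2^k\gamma$.
Hence
\[
 b+g=h+\ell-\sum_{|A|\ge2}J_Ax^A,\qquad J_A\ge0,
\]
with $\ell$ affine.
For each $A$ with $J_A>0$, add an element of weight $e^{J_A}-1$ above $\{t_i:i\in A\}$.
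Absorb $\ell$ into $c$ and the weights of the terminals.
The terminals remain an antichain, so $b+g\in\cZ_k$.
\end{proof}

If $\exp(-(b+g))$ takes rational values, then the last construction uses only rational weights.
Indeed, the numbers $e^{J_A}$ and the terminal weights are quotients of products of values of $\exp(-(b+g))$ and of the integer-valued function $Z$.

\section{The multiplicative inequalities of distributive lattices}
Let $X_1,\dots,X_a,Y_1,\dots,Y_a$ be subsets of $[k]$, not necessarily distinct.
For $t\in[k]$, let $\chi_t\in\{0,1\}^a$ be the indicator vector of $\{i:t\in X_i\}$.

\begin{theorem}\label{thm:ineq}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\prod_iZ(X_i)\le\prod_jZ(Y_j)$ for every weighted poset with any $k$ terminals.
\item[(b)] For some constant $C>0$, $\prod_iZ(X_i)\le C\prod_jZ(Y_j)$ for every unweighted poset whose terminals form an antichain.
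\item[(c)] $\sum_ig(X_i)\ge\sum_jg(Y_j)$ for every matching function $g$.
\item[(d)] There are nondecreasing functions $\psi_1,\dots,\psi_a\colon\{0,1\}^a\to[0,1]$ such that
\[
 \sum_j\psi_j(z)=z_1+\dots+z_a\quad\text{for all }z,
\]
and $\psi_j(\chi_t)$ is $1$ for $t\in Y_j$ and $0$ for $t\notin Y_j$.
\end{enumerate}
\end{theorem}

Condition (d) is a linear program with $a2^a$ variables, so validity can be decided in time $2^{O(a)}{\rm poly}(k)$.
Since $\cM_k$ is a rational polyhedral cone, for each $k$ finitely many valid inequalities generate all others by products and roots.
By Section~\ref{sec:fill} and the proof of Theorem~\ref{thm:main}(iii), the same inequalities are exactly those valid for all ferromagnetic Ising marginals.

\subsection{A four functions theorem for arbitrary lattice polynomials}
A {\em lattice polynomial} is an expression built from variables by $\vee$ and $\wedge$.
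On $\{0,1\}^a$, these are exactly the nonconstant nondecreasing Boolean functions.

\begin{theorem}\label{thm:general}
Let $p_1,\dots,p_m$ be lattice polynomials in $a$ variables, and let $\mu_1,\dots,\mu_m>0$ satisfy
\begin{equation}\label{eq:conserve}
 \sum_l\mu_lp_l(z)=z_1+\dots+z_a\qquad\text{for all }z\in\{0,1\}^a .
\end{equation}
Let $F_1,\dots,F_a,G_1,\dots,G_m$ be nonnegative functions on a finite distributive lattice ${\cal D}$.
If
\begin{equation}\label{eq:hyp}
 \prod_iF_i(I_i)\le\prod_lG_l\bigl(p_l(I_1,\dots,I_a)\bigr)^{\mu_l}
 \qquad\text{for all }I_1,\dots,I_a\in{\cal D},
\end{equation}
then $\prod_i\bigl(\sum F_i\bigr)\le\prod_l\bigl(\sum G_l\bigr)^{\mu_l}$.
\end{theorem}

When the $p_l$ are the order statistics and $\mu_l=1$, this is the theorem of~\cite{RS93,AK96}; see also~\cite{Ruozzi12}.
As in those works, we remove one coordinate at a time.

\begin{proof}
Embed ${\cal D}$ as a sublattice of some $2^N$, and extend all the functions by zero.
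Then \eqref{eq:hyp} holds on $2^N$, so we may assume ${\cal D}=2^N$.
We use induction on $|N|$, the case $N=\emptyset$ being trivial.

Fix $v\in N$ and $I_1,\dots,I_a\subseteq N-v$, and put $I'_l=p_l(I_1,\dots,I_a)$.
With values in $[-\infty,\infty)$, define
\begin{align*}
 \alpha_i(0)&=\log F_i(I_i),&\alpha_i(1)&=\log F_i(I_i+v),\\
 \beta_l(0)&=\log G_l(I'_l),&\beta_l(1)&=\log G_l(I'_l+v).
\end{align*}
For $z\in\{0,1\}^a$ and $s\in\R$, conditions \eqref{eq:conserve} and \eqref{eq:hyp} give
\[
 \sum_i\bigl(\alpha_i(z_i)+sz_i\bigr)\le\sum_l\mu_l\bigl(\beta_l(p_l(z))+sp_l(z)\bigr).
\]
Choosing $z$ to maximize the left side, we obtain
\[
 \sum_i\max\{\alpha_i(0),\alpha_i(1)+s\}\le\sum_l\mu_l\max\{\beta_l(0),\beta_l(1)+s\}.
\]
Integrate against $\omega$ and apply \eqref{eq:logistic}.
The result is \eqref{eq:hyp} on $2^{N-v}$ for the functions $F_i(I)+F_i(I+v)$ and $G_l(I)+G_l(I+v)$.
These have the same total sums as $F_i$ and $G_l$, which completes the induction.
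\end{proof}

\subsection{There are no other inequalities}
\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Clearly (a) implies (b).

Assume (b), and let $g\in\cM_k$.
Theorem~\ref{thm:main}(iii), applied to $rg$ for $r>0$, gives
\[
 r\Bigl(\sum_ig(X_i)-\sum_jg(Y_j)\Bigr)\ge-\log C-2a\gamma .
\]
Letting $r\to\infty$ proves (c).

Assume (c), which by Lemma~\ref{lem:CM} is a statement about cut functions.
Let $\Psi_j$ be the polytope of nondecreasing $\psi\colon\{0,1\}^a\to[0,1]$ that take the values prescribed for $\psi_j$ at the points $\chi_t$.
There are no $t\in Y_j$ and $t'\notin Y_j$ with $\chi_t\le\chi_{t'}$.
Otherwise the nonnegative cut function $x_t(1-x_{t'})$ would vanish at every $X_i$ and be positive at $Y_j$.
Hence $\Psi_j$ contains the indicator function of the upward closure of $\{\chi_t:t\in Y_j\}$.

Suppose that (d) fails.
Then the function $z\mapsto z_1+\dots+z_a$ lies outside the nonempty polytope $\Psi_1+\dots+\Psi_a$.
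By separation, there are reals $c_z$ with
\begin{equation}\label{eq:sep}
 \sum_i\sum_zc_zz_i<\sum_j\min_{\psi\in\Psi_j}\sum_zc_z\psi(z).
\end{equation}
Take a hidden variable $y_z$ for each $z\in\{0,1\}^a$, and define the cut function
\[
 g(X)=\min_y\Bigl(\sum_zc_zy_z+M\sum_{z\le z'}y_z(1-y_{z'})+M\sum_t(x_t+y_{\chi_t}-2x_ty_{\chi_t})\Bigr).
\]
At $X=X_i$, the choice $y_z=z_i$ incurs no penalty, so $g(X_i)\le\sum_zc_zz_i$.
At $X=Y_j$, the choices without penalty are the $0/1$ members of $\Psi_j$, and we have seen that one exists.
For large $M$, the minimum is attained at such a choice, so $g(Y_j)\ge\min_{\psi\in\Psi_j}\sum_zc_z\psi(z)$.
Now \eqref{eq:sep} contradicts (c).

Finally, assume (d).
The identity in (d) forces $\psi_j(0,\dots,0)=0$ and $\psi_j(1,\dots,1)=1$.
So the indicator functions of the sets $\{\psi_j>\tau\}$, for $0\le\tau<1$, are lattice polynomials.
Integrating over $\tau$, we can write $\psi_j=\sum_l\mu_{jl}p_{jl}$ with $\mu_{jl}>0$ and $\sum_l\mu_{jl}=1$, where each $p_{jl}$ agrees with $\psi_j$ at all $\chi_t$.
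The whole family $(p_{jl},\mu_{jl})$ satisfies \eqref{eq:conserve}.

On ${\cal I}({\cal P})$, let $F_i(I)$ be $\prod_{v\in I}\lambda(v)$ if $I$ contains exactly the terminals indexed by $X_i$, and $0$ otherwise.
Define $G_{jl}$ in the same way from $Y_j$.
If the left side of \eqref{eq:hyp} is positive, then $p_{jl}(I_1,\dots,I_a)$ contains exactly the terminals indexed by $Y_j$.
In that case the two sides are equal, by \eqref{eq:conserve} applied at each $v\in N$.
Theorem~\ref{thm:general} now gives (a).
\end{proof}

\subsection{Inequalities for subspaces hold for ideals}
\begin{corollary}\label{cor:rank}
Suppose that each $t\in[k]$ lies in equally many of the $X_i$ and of the $Y_j$, and that
\[
 \sum_i\dim\sum_{t\in X_i}V_t\ \ge\ \sum_j\dim\sum_{t\in Y_j}V_t
\]
for all subspaces $V_1,\dots,V_k$ of a finite-dimensional real vector space.
Then $\prod_iZ(X_i)\le\prod_jZ(Y_j)$ for every weighted poset.
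\end{corollary}
\begin{proof}
It suffices to check Theorem~\ref{thm:ineq}(c) on the generators described in Lemma~\ref{lem:CM}.
Affine functions contribute equally to both sides.
A transversal matroid is represented over $\R$ by a matrix with generic entries on the edges of its graph.
Let $V_t$ be the span of $B_t$ modulo the span of $B_0$.
Then $\rho(B_0\cup\bigcup_{t\in X}B_t)=\rho(B_0)+\dim\sum_{t\in X}V_t$, and the hypothesis applies.
\end{proof}

Ingleton's inequality~\cite{Ingleton71} satisfies the hypothesis.
Writing $Z_{12}$ for $Z(\{1,2\})$, and so on, we obtain
\begin{equation}\label{eq:ingleton}
 Z_{12}Z_{13}Z_{14}Z_{23}Z_{24}\ \le\ Z_1Z_2Z_{34}Z_{123}Z_{124}.
\end{equation}
This does not follow from submodularity.
The V\'amos function has value $0$ on $\emptyset$, value $2$ on singletons, value $3$ on pairs other than $\{3,4\}$, and value $4$ elsewhere.
It is submodular, and its sums over the two sides are $15$ and $16$.
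Further inequalities for every number of subspaces are given by Kinser~\cite{Kinser11}.

To deduce \eqref{eq:bis}, order the vertices of $G$ by placing the side $L$ containing $A,B,C,D$ below the other side $R$, with the edges as comparabilities.
Ideals $I$ correspond to independent sets $(L\setminus I)\cup(R\cap I)$.
Add four terminals above $A$, $B$, $C$ and $D$, respectively.
Then $Z(X)$ counts the independent sets avoiding the sets indexed by $X$, and \eqref{eq:ingleton} becomes \eqref{eq:bis}.

By~\cite{ZCJ09}, a submodular function of four variables is a cut function if and only if its multilinear coefficients satisfy $\alpha_{12}+\alpha_{34}+\alpha_{123}+\alpha_{124}\le0$ under every permutation of the indices.
This is Ingleton's inequality written in coefficients.
So for $k=4$, submodularity and the six permutations of \eqref{eq:ingleton} form a complete list.

\section{Which log-$\Mn$-convex distributions come from posets}\label{sec:bis}
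Fujii and Kijima reduce {\#}BIS to sampling from distributions proportional to $\exp(-rf)$.
The standard way to reduce in the other direction is to replace each factor $\exp(-rf)$ by a weighted poset.
The cone $\cM_k$ decides whether this is possible for large $r$, except on its boundary.

\begin{theorem}\label{thm:gadget}
Let $f\colon2^{[k]}\to\R$.
\begin{enumerate}
\item[(i)] If $f$ is in the interior of $\cM_k$, then $rf\in\cZ_k$ for all sufficiently large $r$.
For every $g\in\cM_k$ and $\varepsilon>0$, the function $g(X)-\varepsilon|X|^2$ is in the interior.
\item[(ii)] If $f\notin\cM_k$, then there is $\delta>0$ such that, for all $r>0$, $n\ge1$ and $h\in\cZ_{kn}$,
\[
 \max_{X^1,\dots,X^n\subseteq[k]}\Bigl|h(X^1,\dots,X^n)-r\sum_{l=1}^nf(X^l)\Bigr|\ \ge\ \delta rn .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), we have $f-b/r\in\cM_k$ when $r$ is large, so $rf\in b+\cM_k\subseteq\cZ_k$.
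For the second claim, it suffices to show that $-|X|^2\pm x^A\in\cC_k$ for every $A\subseteq[k]$, since the $x^A$ form a basis.
This is clear for $|A|\le1$.
For $|A|\ge2$, the function $\pm x^A-\sum_{i<j\in A}x_ix_j$ is a concave function of $s=|X\cap A|$.
It is therefore an affine function plus a nonnegative combination of the cut functions $\min(0,j-s)=\min_{y\in\{0,1\}}y(j-s)$.
The rest of $-|X|^2\pm x^A$ is a ferromagnetic polynomial.

For (ii), let $\delta$ be the distance from $f$ to the closed cone $\cC_k$ in the maximum norm.
By Lemma~\ref{lem:ZinC}, the function $X\mapsto h(X,\dots,X)$ lies in $\cC_k$.
Its distance from $rnf$ is thus at least $\delta rn$.
\end{proof}

In case (i), suppose that $r$ is large and $\exp(-rf)$ is rational-valued.
The poset then has rational weights.
Any product of factors $\exp(-rf)$ on tuples of Boolean variables sums to a known multiple of a weighted count of ideals.
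Approximating such counts reduces to {\#}BIS~\cite{GJ07,BDGJM13}.
This gives a converse to the hardness result of~\cite{FK19} for these factors.

Case (ii) excludes even a simulation of $n$ factors with pointwise error $e^{o(n)}$.
It occurs for a familiar $\Mn$-concave function.

\begin{proposition}\label{prop:K4}
The rank function $\rho$ of the cycle matroid of a graph is a matching function if and only if the graph has no $K_4$ minor.
\end{proposition}
\begin{proof}
If there is no $K_4$ minor, then the matroid is a gammoid, that is, a contraction of a transversal matroid (see~\cite{Oxley11}).
So $\rho$ has the form \eqref{def:M}, up to a constant.
For the converse, deletion and contraction amount to fixing variables, so it suffices to treat $K_4$.

Suppose that $\rho=\min_yQ$.
Regard $Q$ as a function of the set of variables equal to $1$.
Then $Q(S)\ge\rho(S\cap E)$ for every $S$, where $E$ is the edge set of $K_4$.
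Let $L_1,\dots,L_4$ be the triangles of $K_4$.
Choose $S_i$ with $S_i\cap E=L_i$ and $Q(S_i)=2$.
For $i\ne j$, we have $Q(S_i\cup S_j)\ge3$ and $Q(S_i\cap S_j)\ge1$, while
\[
 Q(S_i)+Q(S_j)-Q(S_i\cup S_j)-Q(S_i\cap S_j)=\sum_{u\in S_i\setminus S_j,\ v\in S_j\setminus S_i}J_{uv}\ \ge0 .
\]
Hence $Q(S_i\cap S_j)=1$, and all these $J_{uv}$ vanish.

It follows that $J_{uv}>0$ only if one of the sets $\{i:u\in S_i\}$ and $\{i:v\in S_i\}$ contains the other.
On the lattice generated by $S_1,\dots,S_4$, such a product $z_uz_v$ is identically $z_u$ or identically $z_v$.
So $Q$ agrees with an affine function on this lattice, and inclusion--exclusion applies.
For distinct $i,j,l$, the set $S_i\cap(S_j\cup S_l)$ contains exactly two edges, and therefore
\[
 2\le Q\bigl(S_i\cap(S_j\cup S_l)\bigr)=2-Q(S_i\cap S_j\cap S_l).
\]
Since $Q\ge0$, we get $Q(S_i\cap S_j\cap S_l)=0$.
Consequently,
\[
 3\le Q(S_1\cup\dots\cup S_4)=4\cdot2-6\cdot1+0-Q(S_1\cap\dots\cap S_4)\le2,
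\]
a contradiction.
\end{proof}

The random-cluster model with parameter $q>1$ gives an edge set $X$ a weight proportional to $q^{-\rho(X)}\prod_{e\in X}\lambda_e$, so it is log-$\Mn$-convex.
Goldberg and Jerrum~\cite{GJ12} showed that approximating its partition function is {\#}BIS-hard for $q>2$, and it is not known whether it reduces to {\#}BIS.
By Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:K4}, on a graph with a $K_4$ minor this distribution is not a limit of marginals of weighted posets or of ferromagnetic Ising models.
This holds for every $q>1$, all positive edge weights, and any number of auxiliary variables.

\section{Concluding Remarks}
On the logarithmic scale, counting in finite distributive lattices and maximum weight bipartite matching generate the same cone of set functions.
This identifies all homogeneous multiplicative inequalities for the counts $Z(X)$.

The results are structural.
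The representing graph is not obtained efficiently, and we do not decide whether {\#}BIS has an FPRAS; see~\cite{LY26} for a recent subexponential algorithm.
Theorem~\ref{thm:gadget}(ii) rules out simulations that preserve the weights of configurations, and it says nothing about other kinds of reduction.

We leave two questions open.
The first is to describe $\cZ_k$ near the boundary of $\cM_k$, where McQuillan's inequalities~\cite{McQ11} impose further conditions.
The second concerns ferromagnetic Ising models without external fields.
Our argument introduces fields of both signs, so it does not tell whether these models satisfy all inequalities for undirected minimum cuts~\cite{BNOSSW15}.

\appendix
\section{Proof of Proposition~\ref{prop:poly}}
\begin{proof}
Take a variable $z_\varphi$ for every map $\varphi\colon2^{[k]}\to\{0,1\}$.
Identify $x_i$ with the variable of the map that indicates whether $i\in X$.
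For $X\subseteq[k]$, let $e_X$ be the assignment $z_\varphi=\varphi(X)$.
Let ${\cal R}$ be the set of ferromagnetic polynomials $Q$ in these variables such that $Q(e_X)\le Q(z)$ for every $X$ and every $z$ that agrees with $e_X$ on $x_1,\dots,x_k$.
These are finitely many homogeneous linear conditions with integer coefficients, so ${\cal R}$ is a rational polyhedral cone.
For $Q\in{\cal R}$, the cut function of $Q$ is $X\mapsto Q(e_X)$, which depends linearly on $Q$.

Now let $g=\min_yQ$ be any cut function.
Fix a minimizer for each $X$, and let $\varphi_u(X)$ be the value of the variable $u$ in that minimizer.
Substitute $z_{\varphi_u}$ for each variable $u$, using $z_\varphi^2=z_\varphi$.
The resulting polynomial $Q'$ is ferromagnetic and satisfies $Q'(e_X)=g(X)$.
Every value of $Q'$ is a value of $Q$ with the same $x$, so $Q'\in{\cal R}$.

Thus $\cC_k$ is the image of ${\cal R}$ under a linear map.
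By the Minkowski--Weyl theorem, ${\cal R}$ is generated by finitely many polynomials with integer coefficients, and we take these as $Q_1,\dots,Q_m$.
\end{proof}

\end{document}
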